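\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{Limits of shift techniques for Quasi-Birth and Death processes: lower bounds and optimal vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a shift can accelerate cyclic reduction, in exact arithmetic, for almost every Quasi-Birth and Death (QBD) process with positive $n\times n$ blocks, and for almost every null recurrent one. Let $\xi_1,\ldots,\xi_{2n}$ be the roots of the QBD, ordered by modulus. In the null recurrent case with $n\ge4$, no shift computed from the data by arithmetic operations, radicals and eigendecompositions of order $n$ has a better convergence ratio than the ratio $|\xi_{n-1}/\xi_{n+2}|$ of the double shift. If the free parameters are unrestricted, the best ratio of a shift that moves $p$ roots, $1\le p<n$, is $|\xi_{n-p}/\xi_{n+p+1}|$. Both bounds are attained, barring breakdown. For every recurrent QBD with irreducible homogeneous part, we also give a vector with which the single shift has no breakdown and satisfies the convergence bound of the double shift.
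\end{abstract}
{\bf Keywords:} Quasi-Birth-and-Death processes, Shift technique, Cyclic reduction, Lower bounds, Galois groups

\noindent{\bf AMS Subject Classification:} 15A24, 60J22, 65F45, 12F10.

\section{Introduction}

The analysis of a Quasi-Birth-and-Death (QBD) process rests on the minimal nonnegative solution $G$ of
\[
A_{-1}+(A_0-I)X+A_1X^2=0,
\]
where the $n\times n$ blocks $A_i$ are nonnegative and have a stochastic sum \cite{blm:book,lr}. The speed of the standard algorithms depends on the zeros $\xi_1,\ldots,\xi_{2n}$ of $\det B(z)$, ordered by modulus, where $B(z)=A_{-1}+z(A_0-I)+z^2A_1$. If $\varepsilon_k$ is the error after $k$ steps of cyclic reduction, the \emph{convergence ratio} $\limsup_k\varepsilon_k^{1/2^k}$ is at most $\xi_n/\xi_{n+1}$. This number equals 1 for a null recurrent process.

The shift of He, Meini and Rhee \cite{hmr} moves $\xi_n$ to zero and lowers the bound to $|\xi_{n-1}/\xi_{n+1}|$. Guo \cite{guo} showed that this restores quadratic convergence in the null recurrent case. Bini, Latouche and Meini \cite{blm:shift} give the canonical factorizations that result from this right shift, from the left shift of $\xi_{n+1}$ to infinity, and from the double shift, for which the bound is $|\xi_{n-1}/\xi_{n+2}|$. Several roots can be moved at once, and to arbitrary places \cite{bm:brauer}, and block shifts are the basis of a recent algorithm of Li and Meini \cite{lm}. Similar gains come from starting approximations that share eigenvectors with $G$ \cite{bm:defect,fm}.

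These constructions contain free parameters, such as the vectors $v$ and $w$ of \cite{blm:shift}. The convergence estimates that we know of are upper bounds in which the ratio does not depend on these vectors. We ask how far the ratio can be lowered by a better choice, and we answer the question for \emph{generic} QBDs. This class includes almost every QBD with positive blocks, and almost every null recurrent one.

Our first lower bound concerns shifts that can be written down from the data. Consider a generic null recurrent QBD with $n\ge4$. Allow any finite preprocessing made of arithmetic operations, radicals, and exact solutions of polynomial equations of degree at most $2n-3$. This includes any number of Newton steps and of spectral decompositions of $n\times n$ matrices. We prove that no shift and no starting approximation obtained in this way has a better ratio than the double shift. For a generic positive recurrent QBD with $n\ge3$, the right shift is optimal in the same sense. The reason is that the iteration cannot distinguish $G$ from its Galois conjugates, so that the slowest term allowed in the error is always present.

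Our second lower bound puts no restriction on the parameters, which may even depend on the number of steps. For a generic QBD and $1\le p<n$, a shift that moves $p$ roots has ratio at least $|\xi_{n-p}/\xi_{n+p+1}|$, and suitable complex parameters attain this value. Thus a well chosen shift removes the effect of $2p$ roots, and no more. For the right shift of a recurrent QBD, an optimal vector is given by a simple formula in terms of a Perron vector. For a generic null recurrent QBD with $n\ge4$, the ratios are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & known bound & best explicit vectors & best vectors\\ \hline
right shift & $|\xi_{n-1}/\xi_{n+1}|$ & $|\xi_{n-1}/\xi_{n+2}|$ & $|\xi_{n-1}/\xi_{n+2}|$\\
double shift & $|\xi_{n-1}/\xi_{n+2}|$ & $|\xi_{n-1}/\xi_{n+2}|$ & $|\xi_{n-2}/\xi_{n+3}|$
\end{tabular}
\end{center}

The results hold in exact arithmetic, for cyclic reduction, logarithmic reduction and the $U$-based iteration. They do not cover changes of variable that move all the roots. The matching upper bounds concern the approximations that these algorithms return if they do not break down. We exclude breakdown only for the optimal right shift.

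Some of our tools are borrowed. The description of the algorithms by finite block Toeplitz matrices is standard \cite{bg,blm:book}, and the expansion of the determinants of such matrices in powers of products of roots is due to Widom \cite{widom}. Computations with radicals and with roots of bounded degree were studied through Galois groups by Bannister, Devanny, Eppstein and Goodrich \cite{bdeg}, in order to rule out exact solutions. Here we use these groups to bound a rate of convergence.

Section \ref{sec:prel} fixes the notation and derives a formula for the error. The two lower bounds, and their sharpness, are proved in Sections \ref{sec:expl} and \ref{sec:arb}. Section \ref{sec:right} is devoted to the optimal right shift and ends with an example. The computation of the Galois groups is left to the Appendix.

\section{Preliminaries}\label{sec:prel}

Throughout, $n\ge2$, $e$ is the vector of ones, $\|\cdot\|$ is the spectral norm, $\rho$ is the spectral radius, and $\sigma_1\ge\cdots\ge\sigma_n$ are the singular values.

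\subsection{QBDs and shifts}

We assume that the homogeneous chain with blocks $A_{-1},A_0,A_1$ on the state space $\mathbb Z\times\{1,\ldots,n\}$ is irreducible. Let $\pi$ be the stationary vector of $A_{-1}+A_0+A_1$. We use the following facts, for which see \cite{blm:book} and \cite[Section 2]{blm:shift}. The function $\varphi(z)=z^{-1}B(z)$ factors as
\[
\varphi(z)=(I-zR)K(I-z^{-1}G),\qquad K=A_0-I+A_1G,\qquad \det K\ne0 .
\]
The eigenvalues of $G$ and of $R$ are, respectively,
\[
\gamma_i=\xi_{n+1-i},\qquad \eta_i=1/\xi_{n+i},\qquad i=1,\ldots,n,
\]
with $\gamma_1=\rho(G)>0$ and $\eta_1=\rho(R)>0$. There are positive vectors such that $Gu_G=\gamma_1u_G$ and $v_R^TR=\eta_1v_R^T$. We have $\xi_n=1<\xi_{n+1}$ in the positive recurrent case, $\xi_n=1=\xi_{n+1}$ in the null recurrent case, and $\xi_n<1=\xi_{n+1}$ in the transient case. No other root has modulus 1. We take $u_G=e$ if $\xi_n=1$, and $v_R=\pi$ if $\xi_{n+1}=1$. For $0\le a,b\le n-1$, set
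\[
\theta_{a,b}=|\xi_{n-a}/\xi_{n+b+1}|=|\gamma_{a+1}\eta_{b+1}|.
\]

A \emph{shift of type $(a,b)$} is a function
\begin{equation}\label{eq:shift}
\wt\varphi(z)=(I-z\wt R)K(I-z^{-1}\wt G)
\end{equation}
such that the columns of $\wt G-G$ lie in an invariant subspace $\mathcal U$ of $G$ of dimension $a$, and the rows of $\wt R-R$ lie in a left invariant subspace $\mathcal Y$ of $R$ of dimension $b$. Complex matrices are allowed. We say that the shift moves $a+b$ roots, and we impose nothing on their destinations.

A \emph{projection shift} is the special case
\[
\wt G=G(I-Q),\qquad \wt R=(I-S)R,
\]
where $Q$ is a projector with column space $\mathcal U$ and $S$ is a projector with row space $\mathcal Y$. It sends $a$ roots to zero and $b$ roots to infinity. By \cite[Section 4]{blm:shift}, the right, left and double shifts are the projection shifts of types $(1,0)$, $(0,1)$ and $(1,1)$ built from $Q=u_Gv^T$ and $S=wv_R^T$, where $v^Tu_G=v_R^Tw=1$. The block shifts of \cite[Theorem 3]{lm} are projection shifts as well.

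\subsection{Cyclic reduction and finite sections}

Consider any Laurent polynomial of the form
\begin{equation}\label{eq:psi}
\psi(z)=z^{-1}C_{-1}+C_0+zC_1=(I-zR)K(I-z^{-1}G),\qquad \lambda:=\det K\ne0,
\end{equation}
where for the moment $G,R,K$ are arbitrary complex matrices. Given a matrix $\Delta$, define the matrix with $m$ block rows
\[
T_m=\begin{bmatrix}C_0&C_1\\ C_{-1}&\ddots&\ddots\\ &\ddots&C_0&C_1\\ &&C_{-1}&C_0+\Delta\end{bmatrix},\qquad d_m=\det T_m .
\]
If $d_m\ne0$, let $[T_m^{-1}]_{11}$ be the leading block of its inverse, and set
\[
X_m(\psi,\Delta)=-[T_m^{-1}]_{11}C_{-1},\qquad E_m(\psi,\Delta)=X_m(\psi,\Delta)-G .
\]
We put $\|E_m\|=\infty$ if $d_m=0$, and we omit $\Delta$ when it is zero. If $d_m\neq0$, block elimination gives
\begin{equation}\label{eq:rec}
d_{m+1}=d_m\det(C_0+C_1X_m),\qquad X_{m+1}=-(C_0+C_1X_m)^{-1}C_{-1},
\end{equation}
the second equation being valid if $d_{m+1}\ne0$.

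Thus $X_m(\psi,C_1X_0)$ is the $m$th term of the $U$-based iteration started at $X_0$. Cyclic reduction returns $X_{2^k}(\psi)$ after $k$ steps, and logarithmic reduction returns the terms $X_{2^k-1}(\psi)$. Neither breaks down if all the $d_m$ are nonzero \cite{blm:book}. For the QBD itself, irreducibility implies that $X_m(\varphi)$ exists for every $m$, and $X_m(\varphi)$ increases to $G$ \cite{lr}. After a shift one adds $G-\wt G$ to the computed matrix, so the error in $G$ is $E_m(\wt\varphi)=X_m(\wt\varphi)-\wt G$.

\begin{theorem}\label{thm:err}
For $\psi$ as in \eqref{eq:psi}, let $M=C_1G=RC_{-1}$, $D=M-\Delta$ and $W_m=\sum_{i=0}^{m-1}G^iK^{-1}R^i$. Then
\begin{equation}\label{eq:err}
d_m=\lambda^m\det(I-W_mD),\qquad E_m=K^{-1}R^{m-1}D(I-W_mD)^{-1}G^m,
\end{equation}
the latter if $d_m\neq0$. For $\Delta=0$ these formulas become
\begin{equation}\label{eq:err0}
d_m=\lambda^{m+1}\det W_{m+1},\qquad E_m=-K^{-1}R^mW_{m+1}^{-1}G^{m+1}.
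\end{equation}
\end{theorem}

\begin{proof}
We have $C_0=K-M$, so the last diagonal block of $T_m$ is $K-D$. If $D=0$, then $T_m=(I-Z^T\otimes R)(I\otimes K)(I-Z\otimes G)$, where $Z$ is the lower shift matrix of order $m$. This product has determinant $\lambda^m$. The blocks $(1,1)$, $(1,m)$, $(m,1)$ and $(m,m)$ of its inverse are $K^{-1}$, $K^{-1}R^{m-1}$, $G^{m-1}K^{-1}$ and $W_m$. Since $C_{-1}=-KG$, the Sherman--Morrison--Woodbury formula and its analogue for determinants give \eqref{eq:err}. For \eqref{eq:err0}, use $D=-RKG$ and $I+GW_mRK=W_{m+1}K$.
\end{proof}

We return to the QBD. A projection shift has the same effect as a correction of the last block.

\begin{theorem}\label{thm:corner}
Let $\wt\varphi$ be a projection shift, and set $M=A_1G$,
\[
D=(I-S)M(I-Q),\qquad \Delta=M-D=MQ+SM-SMQ .
\]
Then $d_m(\wt\varphi)=d_m(\varphi,\Delta)$ and, when this number is nonzero, $E_m(\wt\varphi)=E_m(\varphi,\Delta)$.
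\end{theorem}

\begin{proof}
Since $-\wt RK\wt G=D$, the matrix $D$ of Theorem \ref{thm:err} is the same for $(\wt\varphi,0)$ and for $(\varphi,\Delta)$. The invariance of $\mathcal U$ and $\mathcal Y$ gives $(I-Q)G^jQ=0$ and $SR^j(I-S)=0$. By induction,
\[
(I-Q)\wt G^j=(I-Q)G^j,\qquad \wt R^j(I-S)=R^j(I-S).
\]
Hence $N=(I-Q)W_m(I-S)$ is the same for $\varphi$ and $\wt\varphi$. Now apply \eqref{eq:err}, noting that $\det(I-W_mD)=\det(I-NM)$ and
\[
D(I-W_mD)^{-1}=(I-S)M(I-NM)^{-1}(I-Q).\qedhere
\]
\end{proof}

\subsection{Generic QBDs and explicit numbers}

Let $F_0$ be the field generated over $\QQ$ by the entries of the blocks $A_i$, and let $\kappa\in\{1,2\}$ be the multiplicity of the root 1. We call the QBD \emph{generic} if
\[
q(z)=\det B(z)/(z-1)^\kappa
\]
has $2n-\kappa$ distinct finite zeros and its Galois group over $F_0$ is the full symmetric group. In this case $q$ is irreducible, and $A_{-1}$, $A_1$, $G$, $R$ are nonsingular.

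A pair $(a,b)$ with $0\le a,b\le n-1$ is \emph{admissible} if $a\ge1$ whenever $\xi_n=1$, and $b\ge1$ whenever $\xi_{n+1}=1$. This implies $\theta_{a,b}<1$. We regard $\xi_{n-a+1},\ldots,\xi_{n+b}$ as known, and set
\[
F_{a,b}=F_0(\xi_{n-a+1},\ldots,\xi_{n+b}),\qquad \nu=2n-a-b .
\]
The other $\nu$ roots are called \emph{unknown}. A complex number is \emph{$(a,b)$-explicit} if it can be obtained from $F_{a,b}$ by finitely many operations of the following kinds:
\begin{enumerate}
\item an arithmetic operation;
\item if $\nu\ge5$, the extraction of a radical of any order, or of a zero of a nonzero polynomial of degree less than $\nu$ whose coefficients have already been obtained.
\end{enumerate}
A matrix is explicit if its entries are. Note that $F_{1,0}=F_0$ in the positive recurrent case and $F_{1,1}=F_0$ in the null recurrent case. The next result is proved in the Appendix.

\begin{theorem}\label{thm:gen}
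\begin{enumerate}
\item Almost every QBD with positive blocks is generic. For each positive probability vector $\pi$, almost every null recurrent QBD with positive blocks and stationary vector $\pi$ is generic. Generic QBDs with rational entries are dense in the first set, and also in the second if $\pi$ is rational.
\item Let the QBD be generic and $(a,b)$ admissible. Any finite set of $(a,b)$-explicit numbers lies in a field $F\supseteq F_{a,b}$ such that every even permutation of the unknown roots is induced by an automorphism of $F(\xi_1,\ldots,\xi_{2n})$ over $F$. For $F=F_{a,b}$, which we take if $\nu\le4$, this holds for every permutation.
\end{enumerate}
\end{theorem}

Here ``almost every'' refers to Lebesgue measure on the affine space in which the set of blocks is open. We record three consequences for a generic QBD.

First, $\lambda=\det K=\det(-A_{-1})/(\gamma_1\cdots\gamma_n)$. The permutations in part 2 act transitively on the sets of $n-a$ unknown roots. Therefore all the numbers
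\begin{equation}\label{eq:conj}
\lambda_{\mathcal I,\mathcal J}=\lambda\prod_{i\in\mathcal I}\gamma_i\prod_{j\in\mathcal J}\eta_j,
\end{equation}
where $\mathcal I\subseteq\{a+1,\ldots,n\}$, $\mathcal J\subseteq\{b+1,\ldots,n\}$ and $|\mathcal I|=|\mathcal J|$, are conjugates of $\lambda$ over $F$.

Second, each $B(\xi_i)$ has rank $n-1$, because either $\xi_i$ is simple or $\xi_i=1$ and $A_{-1}+A_0+A_1$ is irreducible. Choose a right null vector $u_i$ of $B(\gamma_i)$ with entries in $F_0(\gamma_i)$, and a left null vector $y_j^T$ of $B(1/\eta_j)$ with entries in $F_0(\eta_j)$. These are eigenvectors of $G$ and $R$, and we may take $u_1=u_G$, $y_1=v_R$. An automorphism that permutes the roots permutes the corresponding null vectors, up to nonzero factors.

Third, let $U$ have columns $u_i$ and let $Y$ have rows $y_j^T$. Both are nonsingular, and $GU=U\Gamma$, $YR=HY$ with $\Gamma=\diag(\gamma_i)$, $H=\diag(\eta_j)$. The matrix $\wh W_m=U^{-1}W_mY^{-1}$ has entries
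\begin{equation}\label{eq:omega}
(\wh W_m)_{ij}=\omega_{ij}(1-\gamma_i^m\eta_j^m),\qquad \omega_{ij}=\frac{(U^{-1}K^{-1}Y^{-1})_{ij}}{1-\gamma_i\eta_j},
\end{equation}
with $|\gamma_i\eta_j|<1$. The only exception is the entry $(1,1)$ in the null recurrent case, which is $O(m)$.

\section{Explicit shifts}\label{sec:expl}

\subsection{Conjugates and convergence}

The lower bound comes from a property of general Laurent polynomials. It needs no assumption on the spectra of $G$ and $R$.

\begin{theorem}\label{thm:conj}
Let $\psi$ be as in \eqref{eq:psi}, and let the entries of $C_{-1},C_0,C_1,\Delta$ lie in a subfield $F$ of $\mathbb C$. Suppose that $\lambda$ is algebraic over $F$ and has a conjugate $\mu$ with $|\mu|<|\lambda|$. Then there is $c>0$ such that
\[
\|E_m(\psi,\Delta)\|\ge c\,|\mu/\lambda|^m\qquad\text{for all large }m .
\]
\end{theorem}

\begin{proof}
Write $\epsilon_m=\|E_m\|$. For a polynomial $f(t)=\sum_jf_jt^j$, set $(f\cdot d)_m=\sum_jf_jd_{m+j}$. The map $X\mapsto-(C_0+C_1X)^{-1}C_{-1}$ fixes $G$ and is analytic near $G$, since $C_0+C_1G=K$. By \eqref{eq:rec}, for fixed $j$ and small $\epsilon_m$ we have $d_{m+j}=d_m(\lambda^j+O(\epsilon_m))$. Hence
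\begin{equation}\label{eq:filter}
(f\cdot d)_m=d_m\bigl(f(\lambda)+O(\epsilon_m)\bigr)
\end{equation}
whenever $\epsilon_m$ is below a certain threshold. The threshold and the implied constant depend only on $\psi$ and $f$.

The entries of $W_m$ are linear recurrent sequences in $m$, and such sequences form a ring. So $(d_m)_{m\ge1}$ is linear recurrent by \eqref{eq:err}. Let $P$ be the monic polynomial of least degree such that $P\cdot d=0$. Its coefficients are the unique solution of a linear system over $F$, so $P\in F[t]$. For large $m$,
\[
d_m=\sum_\zeta p_\zeta(m)\zeta^m ,
\]
where $\zeta$ runs over the nonzero roots of $P$ and each $p_\zeta$ is a nonzero polynomial. By the Chinese remainder theorem there are polynomials $f_\zeta$, equal to 1 at $\zeta$ and to 0 at the other roots of $P$, such that $(f_\zeta\cdot d)_m=p_\zeta(m)\zeta^m$.

Suppose that the claim fails. Then $\epsilon_m=o(|\mu/\lambda|^m)$ along an infinite set of indices, to which we restrict $m$. In particular $d_m\neq0$. We apply \eqref{eq:filter} four times.
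\begin{enumerate}
\item With $f=P$ we obtain $P(\lambda)=0$. Since $P\in F[t]$, also $P(\mu)=0$.
\item With $f=f_\lambda$ we obtain $d_m=p_\lambda(m)\lambda^m(1+o(1))$.
\item With $f=(t-\lambda)f_\lambda$ we obtain $p_\lambda(m+1)-p_\lambda(m)=O(|p_\lambda(m)|\epsilon_m)\to0$. So $p_\lambda$ is constant and $d_m=O(|\lambda|^m)$.
\item With $f=f_\mu$ we obtain $p_\mu(m)\mu^m=O(|\lambda|^m\epsilon_m)=o(|\mu|^m)$.
\end{enumerate}
The last relation is impossible, since $\mu\ne0$ and $p_\mu\ne0$.
\end{proof}

\subsection{The best explicit ratio}

A shift leaves the factor $K$ unchanged. It therefore leaves the conjugates \eqref{eq:conj} unchanged too, and this gives the main result.

\begin{theorem}\label{thm:main}
Let the QBD be generic and let $(a,b)$ be admissible.
\begin{enumerate}
\item Let $\wt\varphi$ be any function of the form \eqref{eq:shift}, for instance $\varphi$ itself or a shift of any type. If the coefficients of $\wt\varphi$ and the matrix $\Delta$ are $(a,b)$-explicit, then there is $c>0$ such that
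\[
\|E_m(\wt\varphi,\Delta)\|\ge c\,\theta_{a,b}^m\qquad\text{for all large }m .
\]
\item Let $\Delta$ be $(a,b)$-explicit, and let $D=A_1G-\Delta$ satisfy $Du_i=0$ for $i\le a$ and $y_j^TD=0$ for $j\le b$. Then $\|E_m(\varphi,\Delta)\|=O(\theta_{a,b}^m)$ as $m\to\infty$.
\item If $\wt\varphi$ is a projection shift of $\xi_{n-a+1},\ldots,\xi_{n+b}$ with $(a,b)$-explicit projectors, then $\|E_m(\wt\varphi)\|$ is of exact order $\theta_{a,b}^m$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ be a field as in Theorem \ref{thm:gen} that contains all the explicit entries involved. Part 1 is Theorem \ref{thm:conj} with $\mu=\lambda\gamma_{a+1}\eta_{b+1}$, which is one of the numbers \eqref{eq:conj}.

In part 2, the first $b$ rows and the first $a$ columns of $\wh D=YDU$ vanish. Let $D'$ be the remaining block. Let $W_m'$ and $\Omega'$ be the blocks of $\wh W_m$ and $(\omega_{ij})$ with indices $i>a$, $j>b$, and let $\Gamma'=\diag(\gamma_i)_{i>a}$, $H'=\diag(\eta_j)_{j>b}$. By \eqref{eq:err} and \eqref{eq:omega},
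\[
d_m=\lambda^m\det(I-W_m'D'),\qquad W'_m=\Omega'-(\Gamma')^m\Omega'(H')^m .
\]
Multilinearity in the rows and the Cauchy--Binet formula give
\begin{equation}\label{eq:widom}
d_m=\sum_{\mathcal I,\mathcal J}c_{\mathcal I,\mathcal J}\,\lambda_{\mathcal I,\mathcal J}^m ,
\end{equation}
where the sum is over the pairs in \eqref{eq:conj} and the coefficients do not depend on $m$. The right hand side equals 1 for $m=0$, because $W_0'=0$. So, after equal bases are collected, some base has a nonzero coefficient, and it is a root of the minimal polynomial $P\in F[t]$ of the sequence $(d_m)$. All the bases are conjugate over $F$. Hence all of them are roots of $P$, and all have nonzero coefficients.

Every base with $\mathcal I\ne\emptyset$ has modulus less than $|\lambda|$. Therefore $\det(I-W'_mD')$ tends to $c_{\emptyset,\emptyset}\ne0$, and $(I-W_m'D')^{-1}$ exists and is bounded for large $m$. By \eqref{eq:err}, the only nonzero block of $YKE_mU$ is
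\[
(H')^{m-1}D'(I-W'_mD')^{-1}(\Gamma')^m=O(\theta_{a,b}^m).
\]

For part 3, write $Q=\sum_{i\le a}u_iz_i^T$ with explicit vectors $z_i$. Then $MQ=A_1\sum_{i\le a}\gamma_iu_iz_i^T$ is explicit, and similarly so is $SM=SRA_{-1}$. The matrix $\Delta$ of Theorem \ref{thm:corner} thus satisfies the assumptions of parts 1 and 2, applied to $\varphi$.
\end{proof}

Projectors as in part 3 always exist, since $u_1,\ldots,u_a$ and $y_1,\ldots,y_b$ have entries in $F_{a,b}$. If only the blocks $A_i$ are known, the theorem says that the three shifts of \cite{blm:shift}, with any explicit vectors, have the best explicit ratio: the right shift in the positive recurrent case, the left shift in the transient case, and the double shift in the null recurrent case. The limit on the degree cannot be raised, since one equation of degree $\nu$ yields all the roots, and hence $G$.

The constant $c$ depends on the shift and can be small. For rational data we can bound it in terms of the number of digits of the free vectors.

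\begin{theorem}\label{thm:digits}
Let the QBD be generic and recurrent, with rational entries. In the positive recurrent case let $\wt\varphi$ be the right shift and $(a,b)=(1,0)$. In the null recurrent case let $\wt\varphi$ be the double shift and $(a,b)=(1,1)$. There are $c,s>0$, depending only on the QBD, such that
\[
\|E_m(\wt\varphi)\|\ge c\,N^{-s}\theta_{a,b}^m\qquad\text{for all }m\ge1,
\]
whenever the entries of the free vectors are fractions with numerators and denominators of modulus at most $N$.
\end{theorem}

\begin{proof}
We may assume $N\ge2$. The coefficients in \eqref{eq:widom} are fixed polynomials in the free vectors, with coefficients in the number field $\QQ(\xi_1,\ldots,\xi_{2n})$. So $|d_m|\le N^{O(1)}|\lambda|^m$. Let $\mu=\lambda\gamma_{a+1}\eta_{b+1}$, and let $c_\mu$ be the collected coefficient of $\mu^m$. We have seen that $c_\mu\ne0$. Its product with a positive integer of size $N^{O(1)}$ is an algebraic integer whose conjugates have modulus at most $N^{O(1)}$. The norm of that product is a nonzero integer, so $|c_\mu|\ge N^{-O(1)}$.

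Fix a polynomial $f$ equal to 1 at $\mu$ and to 0 at the other bases in \eqref{eq:widom}, and apply \eqref{eq:filter} to $(\varphi,\Delta)$, with $\Delta$ as in Theorem \ref{thm:corner}. Either $\epsilon_m$ exceeds a fixed threshold, or $|c_\mu\mu^m|=O(|d_m|\epsilon_m)$. The claim follows in both cases.
\end{proof}

\section{Arbitrary shifts}\label{sec:arb}

We now let the parameters be arbitrary and restrict only the number of roots that are moved.

\subsection{The lower bound}

\begin{theorem}\label{thm:rank}
Let $1\le p\le n-1$.
\begin{enumerate}
\item For every QBD, every shift $\wt\varphi$ of type $(a,b)$ with $a+b=p$, and every $m\ge1$,
\[
\|E_m(\wt\varphi)\|\ge\sigma_{p+1}(E_m(\varphi)).
\]
\item If the QBD is generic, there is $c>0$, depending only on the QBD, such that $\sigma_{p+1}(E_m(\varphi))\ge c\,\theta_{p,p}^m$ for every $m\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
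For part 1 we may assume $d_m(\wt\varphi)\ne0$. By \eqref{eq:err0}, $E_m(\varphi)$ is the Schur complement of the leading block in
\[
\mathcal M=\begin{bmatrix}W_{m+1}&G^{m+1}\\K^{-1}R^m&0\end{bmatrix}.
\]
Let $\wt{\mathcal M}$ be the corresponding matrix for $\wt\varphi$. The columns of $\wt G^j-G^j=\sum_{i<j}G^i(\wt G-G)\wt G^{j-1-i}$ lie in $\mathcal U$. Likewise the rows of $\wt R^j-R^j$ lie in $\mathcal Y$. Hence $\wt W_{m+1}-W_{m+1}=Z_1+Z_2$, where
\[
Z_1=\sum_{j\le m}(\wt G^j-G^j)K^{-1}\wt R^j,\qquad Z_2=\sum_{j\le m}G^jK^{-1}(\wt R^j-R^j)
\]
have columns in $\mathcal U$ and rows in $\mathcal Y$, respectively. It follows that
\[
\wt{\mathcal M}-\mathcal M=\begin{bmatrix}Z_1&\wt G^{m+1}-G^{m+1}\\0&0\end{bmatrix}+\begin{bmatrix}Z_2&0\\K^{-1}(\wt R^m-R^m)&0\end{bmatrix}
\]
has rank at most $a+b$. Thus the vector with blocks $-W_{m+1}^{-1}G^{m+1}x$ and $x$ lies in the kernel of $\wt{\mathcal M}-\mathcal M$ for all $x$ in a subspace of dimension at least $n-p$. Both $\mathcal M$ and $\wt{\mathcal M}$ map it to the vector with blocks $0$ and $E_m(\varphi)x$. So $E_m(\wt\varphi)x=E_m(\varphi)x$ on that subspace, and the minimax characterization of singular values gives part 1.

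For part 2, let $k=p+1$. We first show that $\Omega_2=(\omega_{ij})_{i,j>k}$ is nonsingular, there being nothing to prove if $k=n$. For $j>k$ let $e_j$ be the $j$th coordinate vector and set
\[
x_j=(I-\eta_jG)^{-1}K^{-1}Y^{-1}e_j .
\]
The factorization of $\varphi$ gives $\varphi(1/\eta_j)x_j=0$, and $U^{-1}x_j=(\omega_{ij})_{i=1}^n$. Hence $\Omega_2$ is nonsingular if and only if $[u_1,\ldots,u_k,x_{k+1},\ldots,x_n]$ is. Let $\tau$ be the automorphism over $F_{1,1}$ that exchanges $\gamma_j$ with $1/\eta_j$ for every $j>k$ and fixes the other roots. The last matrix equals $\tau(U)$ up to a nonsingular scaling of the columns, and $\det\tau(U)=\tau(\det U)\ne0$.

By \eqref{eq:omega}, the trailing block of order $n-k$ of $\wh W_{m+1}$ tends to $\Omega_2$. For large $m$, its Schur complement $\Sigma_m$ therefore exists and has bounded entries, except that the entry $(1,1)$ is $O(m)$. By \eqref{eq:err0},
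\[
-YKE_m(\varphi)U=H^m\wh W_{m+1}^{-1}\Gamma^{m+1}.
\]
The leading block of order $k$ of $\wh W_{m+1}^{-1}$ is $\Sigma_m^{-1}$. So the leading block of order $k$ of the right hand side has an inverse with entries
\[
\gamma_i^{-m-1}(\Sigma_m)_{ij}\,\eta_j^{-m}=O(\theta_{p,p}^{-m}),\qquad i,j\le k.
\]
This includes the entry $(1,1)$, because $(\Sigma_m)_{11}$ is unbounded only if $\gamma_1=\eta_1=1$, and $\theta_{p,p}<1$. The $k$th singular value of a matrix is at least that of a submatrix, which proves the claim for large $m$. Since every $E_m(\varphi)$ is nonsingular, we can decrease $c$ to cover all $m$.
\end{proof}

The constant does not depend on the shift. Hence the bound holds even if the shift is optimized separately for each $m$, with $G$ already known.

\subsection{Shifts that attain the bound}

\begin{theorem}\label{thm:attain}
Let the QBD be generic, and let $a,b\ge0$ with $1\le p=a+b\le n-1$. There is a projection shift $\wt\varphi$ of type $(a,b)$, in general complex, which moves $\xi_{n-a+1},\ldots,\xi_{n+b}$ and satisfies $\|E_m(\wt\varphi)\|=O(\theta_{p,p}^m)$ as $m\to\infty$.
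\end{theorem}

\begin{proof}
The matrix $YA_1U$ is nonsingular, and its entry $(1,1)$ is $v_R^TA_1u_G>0$. The Schur complement of this entry is nonsingular. So, for each $k$, some minor of order $k$ that involves the first row and the first column is nonzero. A suitable automorphism over $F_{1,1}$, which permutes $\gamma_2,\ldots,\gamma_n$ and $\eta_2,\ldots,\eta_n$ separately, maps this minor to a nonzero multiple of the leading one. Hence all leading principal minors of $\wh M=YMU=YA_1U\Gamma$ are nonzero. Gaussian elimination gives
\[
\wh M=\sum_{i=1}^n\ell_ir_i^T ,
\]
where the first nonzero entry of $\ell_i$, and of $r_i$, is the $i$th.

Let $s=\min(a,b)$ and $t=\max(a,b)$. Define $\wh S$ and $\wh Q$ by
\[
(I-\wh S)\ell_i=\begin{cases}\ell_{t+i},&i\le s,\\0,&s<i\le b,\\ \ell_i,&i>b,\end{cases}
\qquad
r_i^T(I-\wh Q)=\begin{cases}-r_{t+i}^T,&i\le s,\\0,&s<i\le a,\\ r_i^T,&i>a.\end{cases}
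\]
Then $I-\wh S$ projects onto the columns whose first $b$ entries vanish, and $I-\wh Q$ projects onto the rows whose first $a$ entries vanish. So $S=Y^{-1}\wh SY$ is a projector with row space spanned by $y_1^T,\ldots,y_b^T$, and $Q=U\wh QU^{-1}$ is a projector with column space spanned by $u_1,\ldots,u_a$. For $D=(I-S)M(I-Q)$ we find
\[
YDU=-\sum_{i\le s}\ell_{t+i}r_{t+i}^T+\sum_{i>t}\ell_ir_i^T=\sum_{i>p}\ell_ir_i^T .
\]
Thus $Du_i=0$ and $y_i^TD=0$ for all $i\le p$. Moreover
\[
\Delta=M-D=MU_p(Y_pMU_p)^{-1}Y_pM,
\]
where $U_p$ consists of the first $p$ columns of $U$, and $Y_p$ of the first $p$ rows of $Y$. Since $Mu_i=\gamma_iA_1u_i$ and $y_i^TM=\eta_iy_i^TA_{-1}$, the entries of $\Delta$ lie in $F_{p,p}$. The claim follows from Theorem \ref{thm:corner} and from part 2 of Theorem \ref{thm:main}, applied with the admissible pair $(p,p)$.
\end{proof}

In particular, for a generic QBD with $n\ge3$, the best vectors $v,w$ give the double shift the ratio $|\xi_{n-2}/\xi_{n+3}|$. If this is smaller than $|\xi_{n-1}/\xi_{n+2}|$, Theorem \ref{thm:main} shows that no such pair of vectors is $(1,1)$-explicit.

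\section{The optimal shift to the right}\label{sec:right}

For a single shift the two lower bounds meet at $\theta_{1,1}$, and an optimal vector can be written down. In this section the QBD is recurrent, $\varphi_v$ denotes the right shift with $Q=ev^T$, $v^Te=1$, and
\[
v_*^T=\frac{v_R^TA_{-1}}{v_R^TA_{-1}e}.
\]
In the null recurrent case $v_R=\pi$, so $v_*$ costs one linear system. It is then the stationary distribution of the phase just after a downward step. The matrices of Theorem \ref{thm:corner} are $\Delta=A_1ev^T$ and $D=RA_{-1}(I-ev^T)$, whence
\begin{equation}\label{eq:vstar}
De=0,\qquad v_R^TD=\eta_1(v_R^TA_{-1}e)\,(v_*-v)^T .
\end{equation}
Since $\rho(\wt G)\rho(R)=\theta_{1,0}<1$, the matrices $\wt W_m$ of $\varphi_v$ converge geometrically to the unique solution $\wt W$ of $X-\wt GXR=K^{-1}$. By \eqref{eq:err}, $d_m/\lambda^m$ converges geometrically to $\delta=\det(I-\wt WD)$.

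The following result does not require genericity.

\begin{theorem}\label{thm:vstar}
For every recurrent QBD, cyclic reduction applied to $\varphi_{v_*}$ does not break down, the resulting approximations to $G$ are stochastic, and
\[
\limsup_{m\to\infty}\|E_m(\varphi_{v_*})\|^{1/m}\le|\xi_{n-1}/\xi_{n+2}| .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:corner} we may work with $(\varphi,\Delta)$. The matrix $I+T_m$ describes the QBD on the levels $1,\ldots,m$, stopped at level 0, where each step to level $m+1$ is replaced by a step to level $m$ with phase drawn from $v_*$.

We claim that this chain reaches level 0 from every state. By irreducibility, the original chain has a path that starts at level $m+1$ and ends at its first visit to level 0. After its last visit to level $m+1$, this path enters a state $(m,j)$ such that the $j$th column of $A_{-1}$ is nonzero. As $v_R>0$, the $j$th entry of $v_*$ is positive. From any state, the original chain can leave the levels $1,\ldots,m$. If it does so upwards, the modified chain can move to $(m,j)$ and follow the path above. This proves the claim.

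Hence $-T_m$ is a nonsingular M-matrix for every $m$, and $X_m(\varphi,\Delta)$ is stochastic. Since $X_m(\varphi,\Delta)\ge X_m(\varphi)$, and the latter tends to the stochastic matrix $G$, we have $E_m\to0$. By \eqref{eq:rec}, $d_{m+1}/d_m\to\lambda$. So $d_m/\lambda^m$ cannot tend to zero geometrically, and $\delta\ne0$.

Now take any $S=wv_R^T$ with $v_R^Tw=1$. By \eqref{eq:vstar}, $SD=0$. So the double shift with vectors $v_*,w$ has the same matrix $D$, and by Theorem \ref{thm:corner} it has the same $d_m$ and $E_m$. Apply \eqref{eq:err0} to this double shift. Its matrices $W_{m+1}$ converge, their determinants tend to $\delta/\lambda\ne0$, and the spectral radii of its two factors $\wt G$ and $\wt R$ are $|\gamma_2|$ and $|\eta_2|$. The bound follows.
\end{proof}

For a generic QBD, no other explicit vector improves on the classical ratio.

\begin{theorem}\label{thm:unique}
Let the QBD be generic and recurrent, and let $v\ne v_*$ be $(1,1)$-explicit, with $v^Te=1$. Then there is $c>0$ such that $\|E_m(\varphi_v)\|\ge c\,|\xi_{n-1}/\xi_{n+1}|^m$ for all large $m$.
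\end{theorem}

\begin{proof}
If $\delta=0$, then $d_m=o(|\lambda|^m)$, so $\lambda$ is not a root of the minimal polynomial $P$ of $(d_m)$. In this case \eqref{eq:filter} with $f=P$ gives $\liminf\|E_m\|>0$.

Let $\delta\ne0$ and set $x^T=v_R^TD(I-\wt WD)^{-1}=v_R^T(I-D\wt W)^{-1}D$. By \eqref{eq:err} and the proof of Theorem \ref{thm:corner},
\[
v_R^TKE_mu_2=\eta_1^{m-1}\gamma_2^m\,(x^Tu_2+o(1)).
\]
It remains to show that $x^Tu_2\ne0$. By \eqref{eq:vstar}, $x\ne0$ and $x^Tu_1=0$, so $x^Tu_j\ne0$ for some $j\ge2$. Suppose $j>2$. Take a field $F$ as in Theorem \ref{thm:gen} that contains the entries of $v$. Let $\tau$ be the automorphism over $F$ that exchanges $\gamma_2$ with $\gamma_j$ and $\eta_2$ with $\eta_3$. It permutes the eigenpairs of $G$, so it fixes $G$. Hence it fixes $K$, $R$, $D$, $\wt W$ and $x$. Thus $x^Tu_2$ is a nonzero multiple of $\tau(x^Tu_j)\ne0$.
\end{proof}

\paragraph{An example}
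There are QBDs for which $\varphi_{v_*}$ is exactly optimal at every step. Let $\Pi=ee^T/n$, $0<\alpha<1/2$, $A_{-1}=A_1=\alpha I$ and $A_0=(1-2\alpha)\Pi$. This QBD is null recurrent and $v_*=e/n$. If $g\in(0,1)$ solves $\alpha(g+g^{-1})=1$, then $G=R=\Pi+g(I-\Pi)$ and $K=-\alpha G^{-1}$. Formula \eqref{eq:err0} gives
\[
E_m(\varphi)=-\frac{\Pi}{m+1}-\beta_m(I-\Pi),\qquad E_m(\varphi_{v_*})=-\beta_m(I-\Pi),
\]
where $\beta_m=g^{2m+1}/\sum_{i=0}^mg^{2i}<1/(m+1)$. All singular values of $E_m(\varphi)$ but the first equal $\beta_m$. By part 1 of Theorem \ref{thm:rank}, no shift that moves fewer than $n$ roots has a smaller error than $\varphi_{v_*}$, for any $m$.

\section*{Appendix}

We prove Theorem \ref{thm:gen}.

\paragraph{Part 1}
In terms of the coefficients of $B(z)$, the two sets are open subsets of the linear spaces
\[
\mathcal B=\{B:\ B(1)e=0\},\qquad
\mathcal B_\pi=\{B\in\mathcal B:\ \pi^TB(1)=0,\ \pi^TB'(1)e=0\}.
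\]
The last condition says that the drift $\pi^T(A_1-A_{-1})e$ vanishes. Both sets contain the QBD with $A_{-1}=A_0=A_1=e\pi^T/3$. Put $\Bbbk=\QQ$, $\kappa=1$ for $\mathcal B$, and $\Bbbk=\QQ(\pi)$, $\kappa=2$ for $\mathcal B_\pi$. Let $t$ be the coordinates in a basis defined over $\Bbbk$, and write $x=z-1$.

Choose nonsingular matrices $U_0$ and $Y_0$ over $\Bbbk$ such that $e$ is the first column of $U_0$ and, for $\mathcal B_\pi$, $\pi^T$ is the first row of $Y_0$. Then $B\in\mathcal B$ means that the first column of $Y_0BU_0$ is divisible by $x$. Membership in $\mathcal B_\pi$ means in addition that the first row is divisible by $x$ and the entry $(1,1)$ by $x^2$. So $q=\det B/x^\kappa$ lies in $\Bbbk[t][z]$ and has degree at most $2n-\kappa$.

Consider the matrix
\[
Z(f_1,\ldots,f_k)=\begin{bmatrix}f_1&-1\\f_2&x^2&\ddots\\ \vdots&&\ddots&-1\\f_k&&&x^2\end{bmatrix},\qquad \det Z=\sum_{i=1}^kf_i\,x^{2(k-i)} .
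\]
In $\mathcal B$, specialize to $Y_0BU_0=Z(xf_1,\ldots,xf_n)$, where the $f_i$ have degree 1 and indeterminate coefficients. In $\mathcal B_\pi$, specialize to $Y_0BU_0=\diag(x^2,Z(f_1,\ldots,f_{n-1}))$, where $f_1$ now has degree 2. In both cases $q$ becomes a constant multiple of the polynomial of degree $2n-\kappa$ in $x$ with independent indeterminate coefficients, whose Galois group is the full symmetric group. A specialization that preserves the degree and has distinct zeros can only replace the Galois group by a subgroup \cite[Chapter VII]{lang}. Hence $q$ has the full symmetric group over $\Bbbk(t)$.

The field $\Bbbk$ is countable, so almost every real point $t$ has algebraically independent coordinates over $\Bbbk$. At such a point $F_0=\Bbbk(t)$, because $\pi$ is a rational function of the blocks. The polynomial $q$ is then irreducible of degree at least 2, so $q(1)\ne0$ and the QBD is generic. If $\Bbbk=\QQ$, Hilbert's irreducibility theorem shows that the rational points at which the degree and the Galois group are preserved are dense in the real topology \cite[Chapter 9]{lang:dg}.

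\paragraph{Part 2}
Since $(a,b)$ is admissible, the unknown roots are zeros of $q$. The Galois group over $F_{a,b}$ is the stabilizer of the known roots, that is, the symmetric group on the $\nu$ unknown ones. This settles the case $F=F_{a,b}$.

Let $\nu\ge5$. A finite set of explicit numbers lies in the last field of a tower that starts at $F_{a,b}$, in which each step $F\subseteq F'$ is the splitting field of a binomial or of a polynomial of degree less than $\nu$. Let $\mathcal G$ and $\mathcal G'$ be the Galois groups of the unknown roots over $F$ and $F'$, and assume that $\mathcal G$ contains the alternating group. Then $\mathcal G'$ is normal in $\mathcal G$, and $\mathcal G/\mathcal G'$ is a quotient of the Galois group of $F'/F$. So $\mathcal G/\mathcal G'$ is solvable or has order at most $(\nu-1)!$. As $\mathcal G$ is not solvable and has order at least $\nu!/2>(\nu-1)!$, the group $\mathcal G'$ is not trivial. For $\nu\ge5$, a nontrivial normal subgroup of the alternating or symmetric group contains the alternating group. Induction along the tower completes the proof.

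\end{document}
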